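# A Ledermann bound for short panels with time-varying betas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many periods are needed to learn the number $k$ of latent factors, and their values, from the second moments of a large cross-section when betas move over time. The betas are unobserved and second-order stationary, with unrestricted autocovariances. The errors are serially uncorrelated with arbitrary variances, and no instruments are used. We derive a counting bound $T^*(k)=k^2+\sqrt2\,k^{3/2}+O(k)$ and prove that it is exact for generic parameters and all sufficiently large $k$. In that case, the factor space is locally identified if and only if $T\ge T^*(k)$, and three more periods identify it globally, up to a sign change at alternate dates. The same count gives the exact threshold for the number of factors. For every $k$, and every beta process whose first $3k-1$ autocovariances are nonsingular, a constant multiple of $k^2$ periods identifies $k$ for almost every factor path. This order cannot be lowered. Under a central limit theorem for the sample moments, a minimum distance statistic estimates an identified $k$ consistently and yields a chi-square test at generic parameters.

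## 1 Introduction

Applied work with latent factors starts by asking how many there are. When the cross-section is large, the number $T$ of periods is fixed and the betas are constant, classical factor analysis says when the question has an answer. Ledermann (1937) compares moments with parameters and obtains the condition $(T-k)^2\ge T+k$. Shapiro (1985) proves that it gives generic local identification, and Bekker and ten Berge (1997) prove generic global identification when the inequality is strict. A first strand of the econometric literature develops inference in such short panels (Ahn, Lee and Schmidt (2013), Zaffaroni (2019)). Fortin, Gagliardini and Scaillet (2022), henceforth FGS, test for the number of factors using either spherical errors or instruments. Fortin, Gagliardini and Scaillet (2023) allow any diagonal error covariance matrix.

A second strand lets the betas move. It ties them to observed characteristics or state variables (Kelly, Pruitt and Su (2019), Pelger and Xiong (2022)), makes them smooth in rescaled time (Motta, Hafner and von Sachs (2011)), or specifies stationary autoregressions with $T$ large (Mikkelsen, Hillebrand and Urga (2019)). Studies of earnings dynamics work with fixed $T$ and time-varying prices of latent components, and impose specific structures on the dynamics of those components (Baker and Solon (2003), Lochner and Shin (2014)).

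Short windows are used because betas move, yet the first strand holds the betas fixed inside the window. FGS find five to seven factors in US stock returns, and mention time-varying betas as a possible reason. We show that one factor with an autoregressive beta already makes their eigenvalue difference statistic diverge at every testable order. Hence, we ask how short a panel can be if it must separate additional factors from moving betas. None of the papers above addresses this question.

We assume stationary betas and serially uncorrelated errors. Our main result is the counterpart of the Ledermann and Shapiro theorems in this model. For all sufficiently large $k$ and generic parameters, the sign of

$$df(T,k)=\binom{T-k^2}{2}-k(T-k)\tag{1}$$

decides local identification of the factor space, and the sign of $df(T,k-1)$ decides identification of the number of factors. Global identification costs at most three more periods. One direction of each equivalence holds for every $k$. A second result treats a given beta process with nonsingular autocovariances, such as constant or autoregressive betas. It shows, for every $k$, that order $k^2$ periods still identify the number of factors for almost every factor path.

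The proofs borrow three ideas. The comparison of tangent spaces at two equivalent parameters comes from rigidity theory (Connelly (2005)), which Singer and Cucuringu (2010) connect to matrix completion. Tanigawa (2015) deduces global rigidity from local rigidity after the deletion of any vertex. Differentiating a rank deficiency goes back to Terracini (see Chiantini and Ciliberto (2002)). These results do not cover our model, in which every lag carries its own unknown bilinear form. The main new steps are Lemmas 3 and 7.

The paper proceeds as follows. Section 2 sets up the identification problem. Section 3 states the results on the minimal length of the panel. Section 4 deals with inference, and Section 5 concludes. The main proofs are in the Appendix.

## 2 An identification problem

### 2.1 A factor model with stationary betas

For assets $i=1,\dots,n$ and dates $t=1,\dots,T$, let

$$y_{i,t}=\beta_{i,t}'f_t+\varepsilon_{i,t},$$

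where $f_t\in\mathbb R^k$ and $T>k\ge1$. Only the returns $y_i=(y_{i,1},\dots,y_{i,T})'$ are observed. As in FGS, $n\to\infty$, $T$ is fixed, and the realized path $F=[f_1:\cdots:f_T]'$ is a parameter. The factor space is the range of $F$.

**Assumption 1.** *For all $t,s$, as $n\to\infty$,*

$$\frac1n\sum_i\beta_{i,t}\beta_{i,s}'\overset p\to C_{s-t},\qquad \frac1n\sum_i\beta_{i,t}\varepsilon_{i,s}\overset p\to0,\qquad \frac1n\sum_i\varepsilon_{i,t}\varepsilon_{i,s}\overset p\to\sigma_t^2\,1_{t=s}.$$

We call the matrices $C_h=C_{-h}'$ autocovariances, although they are not centered. Only cross-sectional averages are restricted, so each asset may have its own beta dynamics. The spherical model of FGS has $C_h=\Sigma_\beta$ and $\sigma_t^2=\bar\sigma^2$. Under Assumption 1, $\hat V_y=\frac1n\sum_iy_iy_i'$ converges in probability to the matrix $V_y$ with entries

$$(V_y)_{t,s}=f_t'C_{s-t}f_s+\sigma_t^2\,1_{t=s}.\tag{2}$$

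A parameter $(F,C_0,\dots,C_{T-1},\sigma_1^2,\dots,\sigma_T^2)$ is *admissible* if the block matrix $(C_{s-t})$ is positive semi-definite and all $\sigma_t^2\ge0$. Almost every admissible parameter, in the sense of Lebesgue measure, is an interior one.

### 2.2 Spurious factors in eigenvalue tests

Let $\delta_j(\cdot)$ be the $j$th largest eigenvalue. FGS reject the hypothesis of $r$ factors when $\sqrt n\,\mathscr S(r)$ is large, where $\mathscr S(r)=\delta_{r+1}(\hat V_y)-\delta_T(\hat V_y)$.

**Proposition 1.** *Let Assumption 1 hold with $k=1$, $C_h=\rho^{|h|}$ for some $\rho\in(0,1)$, $\sigma_t^2=\bar\sigma^2$, and $f_t\ne0$ for all $t$. Then $\sqrt n\,\mathscr S(r)\overset p\to\infty$ for every $r\le T-2$.*

Indeed, the inverse of $V_y-\bar\sigma^2I_T$ is symmetric and tridiagonal, with nonzero entries next to the diagonal. Such a matrix has $T$ distinct eigenvalues, so $\mathscr S(r)$ has a positive limit.

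### 2.3 Representations and degrees of freedom

A *representation of dimension $r$* consists of vectors $g_t\in\mathbb R^r$ and $r\times r$ matrices $D_h$ such that

$$(V_y)_{t,s}=g_t'D_{s-t}g_s\qquad\text{for all }t<s.$$

We place no restriction on a representation, not even admissibility. The number of factors is *identified* if there is no representation of dimension less than $k$. The factor space is *locally identified* if all nearby admissible parameters that give the same $V_y$ have the same factor space. Two indeterminacies cannot be removed: we can replace $f_t$ by $Af_t$ for an invertible $A$, and we can multiply both $f_t$ and $\beta_{i,t}$ by $(-1)^t$.

Let $\Phi_k$ map $(F,C)$, where $C=(C_1,\dots,C_{T-1})$, to the $\binom T2$ entries of (2) with $t<s$. Lag $h$ supplies $T-h$ moments and uses $k^2$ parameters. Summing the positive parts of $T-h-k^2$ gives $\binom{T-k^2}2$, with the convention $\binom m2=0$ for $m\le1$. The factor space has $k(T-k)$ parameters, which leads to (1). For $T>k$, we have $df(T,k)\ge0$ if and only if

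$$T\ge T^*(k):=k^2+\left\lceil\frac{2k+1+\sqrt{8k^3-4k^2+4k+1}}2\right\rceil .$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $T^*(k)$ | 4 | 11 | 20 | 32 | 46 | 63 |
| smallest $T>k$ with $df(T,k-1)>0$ | 2 | 5 | 11 | 20 | 32 | 46 |

## 3 The minimal length of the panel

### 3.1 Generic beta dynamics

A count of moments can mislead, because the moments may be functionally dependent. The next result rules this out for large $k$.

**Theorem 1.** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $T>k$, the Jacobian of $\Phi_k$ has rank $\binom T2-\max\{df(T,k),0\}$ at almost every $(F,C)$.*

**Theorem 2.** *Let Assumption 1 hold. For every $k$ and almost every admissible parameter:*

*(a) if $df(T,k-1)>0$, the number of factors is identified;*

*(b) if $T<T^*(k)$, the factor space is not locally identified.*

*If $k>k_0$, both thresholds are exact:*

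*(c) if $df(T,k-1)\le0$, there is a nonempty open set of admissible $k$-factor parameters each of which gives the same $V_y$ as an admissible model with $k-1$ factors;*

*(d) if $T\ge T^*(k)$, the factor space is locally identified at almost every admissible parameter;*

*(e) if $T\ge T^*(k)+3$, then at almost every admissible parameter, every representation of dimension $k$ has the form $g_t=(\pm1)^tAf_t$, with $A$ invertible.*

The restriction on $k$ enters only through the rank statements of Lemma 4. For a given $k$, these amount to a finite computation. We have not carried out such computations, and the constant $k_0$ that our proof would give is large.

### 3.2 Given beta dynamics

It is natural to treat a realized factor path as generic. Beta dynamics are different, since constant and autoregressive betas lie in a null set. We now fix $C$.

**Assumption 2.** *(i) The matrices $C_1,\dots,C_{3k-1}$ are nonsingular. (ii) The matrix $C_1$ is symmetric positive definite, and $C_2+C_2'$ is positive definite.*

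Both parts hold for constant betas with $\Sigma_\beta$ positive definite. They also hold for any positive definite mixture $C_h=\int_{(0,1]}\rho^{|h|}d\Sigma(\rho)$ of persistence levels. Some persistence is needed, since $V_y$ is diagonal when the betas are white noise.

**Theorem 3.** *Let Assumptions 1 and 2(i) hold, with $k\ge1$ arbitrary.*

*(a) If $T\ge216k^2$, or if $T>(k-1)^3+k(k+1)/2$, the number of factors is identified for almost every $F$.*

*(b) Let Assumption 2(ii) hold and $T\ge1300k^2$. For almost every $F$, every representation of dimension $k$ has the form $g_t=AR^tf_t$, with $A$ invertible and $R'C_1R=C_1$. If $D_1$ is also symmetric positive definite, then $R=I_k$.*

*(c) If $T\le(k-1)^2+1$ and all $\sigma_t^2>0$, then every $F$ in a neighborhood of zero gives the same $V_y$ as an admissible model with $k-1$ factors.*

The matrix $R$ in (b) cannot be omitted. When $C_h=I_k$ for all $h$, we can multiply both factors and betas by $R^t$, for any orthogonal $R$, and preserve stationarity. We have not optimized the constants.

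The proof of (c) shows that any off-diagonal entries can be represented in dimension $r$ when $T\le r^2+1$. Hence, four factors with moving betas impose no equality restriction on $V_y$ when $T=12$, and five impose none when $T=24$. These are the window lengths in FGS. Second moments of returns can then support more factors only through the admissibility inequalities, or through further assumptions on the betas.

## 4 Inference on the number of factors

**Assumption 3.** *We have $\sqrt n\,vech(\hat V_y-V_y)\Rightarrow N(0,\Omega)$, with $\Omega$ positive definite, and an estimator $\hat\Omega\overset p\to\Omega$.*

Let $\mathcal V_r$ be the set of matrices (2) generated by admissible $r$-factor parameters. Define

$$\mathscr J(r)=n\min_{V\in\mathcal V_r}vech(\hat V_y-V)'\,\hat\Omega^{-1}\,vech(\hat V_y-V),\qquad \hat k=\min\{r:\mathscr J(r)\le\log n\}.$$

**Proposition 2.** *Let Assumptions 1 and 3 hold.*

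*(a) If the number of factors is identified, $\mathscr J(r)/n$ has a positive probability limit for each $r<k$, and $P[\hat k=k]\to1$.*

*(b) At almost every admissible parameter, $\mathscr J(k)\Rightarrow\chi^2(\nu)$, where $\binom T2-\nu$ is the maximal rank of the Jacobian of $\Phi_k$. If $k\ge k_0$, then $\nu=\max\{df(T,k),0\}$.*

For any $k$, evaluating the Jacobian at a point drawn from a density gives $\nu$ with probability one.

## 5 Concluding remarks

With constant betas, about $k$ periods suffice to identify $k$ factors. With stationary betas and unrestricted autocovariances, about $k^2$ are needed. For large $k$ and generic parameters, the count (1) gives the exact threshold. Two questions remain open: whether the count is exact for every small $k$, and whether the three extra periods in Theorem 2(e) can be replaced by the condition $df(T,k)>0$. Our lower bounds concern second moments only, and we have not studied the finite-sample behavior of $\mathscr J(r)$.

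## Appendix: Proofs

### A.1 Preliminaries

Real numbers are *generic* over a countable field $K$ if they are algebraically independent over $K$. The default field is $\mathbb Q$. Almost every point is generic, and a matrix of polynomials over $K$ attains its maximal rank at every generic point. Write $\operatorname{td}(x\mid K)$ for the transcendence degree of $K(x)$ over $K$. We use two standard facts (Lang (2002), Chapter VIII).

- Transcendence degrees add in towers. In particular, adjoining $\mu$ numbers to $K$ lowers $\operatorname{td}(x\mid K)$ by at most $\mu$.
- As $\partial$ ranges over the derivations of $\mathbb R$ that vanish on $K$, the vectors $\partial x$ form a real linear space of dimension $\operatorname{td}(x\mid K)$.

An *edge* is a pair of dates $(t,t+h)$, and $h$ is its lag. The differential of $\Phi_k$ at $(F,C)$ is

$$d\Phi(X,B)_{t,t+h}=x_t'C_hf_{t+h}+f_t'C_hx_{t+h}+f_t'B_hf_{t+h}.\tag{A.1}$$

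Its kernel contains the *trivial* directions $x_t=Lf_t$, $B_h=-L'C_h-C_hL$. They span $k^2$ dimensions if $F$ has rank $k$. We set $B_{-h}=B_h'$, $D_{-h}=D_h'$ and $K_0=\mathbb Q(C)$.

**Lemma 1.** *Let $F$ be generic over $K_0$. (i) For fixed $h$, any $k^2$ or fewer of the matrices $f_tf_{t+h}'$ are linearly independent. (ii) For fixed $t$, any $k$ or fewer of the vectors $C_{s-t}f_s$ with $s\neq t$ and $C_{s-t}$ nonsingular are linearly independent.*

*Proof.* It suffices to exhibit one $F$ in each case, which is immediate for (ii). For (i), the chosen edges form disjoint paths. Lay these paths one after another along an Euler circuit of the complete directed graph with loops on $\{1,\dots,k\}$. Let each $f_t$ be the unit vector $e_a$ of the vertex where $t$ lands. The matrices are then distinct elementary matrices. ∎

By (i), at a generic point the directions $B$ contribute exactly $\binom T2-\binom{T-k^2}2$ to the rank of (A.1). The directions $X$ add at most $k(T-k)$. Hence, for every $k$,

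$$\operatorname{rank}d\Phi\le\tbinom T2-df(T,k).\tag{A.2}$$

At a generic point, equality holds if and only if every element of the kernel has $x_t=Lf_t$ for some $L$.

### A.2 Proof of Theorem 1

We divide the lags into $k$ groups and use each group to determine one column of $X$. In this subsection $k$ is sufficiently large, and the constants in $O(\cdot)$ are absolute.

**Lemma 2.** *Let $M=\sqrt2\,k^{3/2}+O(k)$. The set $\{1,\dots,M\}$ can be partitioned into $k$ groups of $O(\sqrt k)$ elements whose sums differ by at most one. In each group, the odd elements and the even elements each sum to at least $k^2/3$.*

*Proof.* Write $M=r+2kq$ with $0\le r<2k$. Distribute $1,\dots,r$, giving at most two to each group. The other integers form $q$ blocks $x+\{1,\dots,2k\}$. From each block, give $x+\pi(a)$ and $x+2k+1-\pi(a)$ to group $a$, where the permutation $\pi$ may depend on the block.

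Fix integer targets that differ by at most one and have the correct total. The discrepancies from these targets are $O(k)$ and sum to zero. We can therefore order the groups so that all partial sums of the discrepancies are $O(k)$. It remains to transfer the $a$th partial sum from group $a$ to group $a+1$, for each $a<k$.

Split these transfers into $O(1)$ batches, each made of at most $k/8$ transfers of size at most $k/2$ between disjoint pairs of groups. One block implements one batch. Choose disjoint pairs of positions in $\{1,\dots,k\}$ at the required distances. A greedy choice works, because each pair has at least $k/2$ placements and each earlier pair excludes at most four. Let $\pi$ put the relevant groups at these positions, and exchange their elements $x+\pi(a)$ within each pair.

Each of the $q-O(1)$ untouched blocks gives every group one odd and one even element. Both parity sums are thus at least $(1+o(1))kq^2=(1/2+o(1))k^2$. ∎

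Now let $T=k^2+O(k^{3/2})$, and let $\mathcal T$ be $\{1,\dots,T\}$ with at most one date removed. Let $H$ be a set of $m=O(\sqrt k)$ lags. Suppose that lag $h\in H$ has $k^2+d_h$ edges within $\mathcal T$, with $d_h\ge1$. In particular, $h=O(k^{3/2})$. Suppose also that $\sum_{h\in H}d_h=k^2+O(k^{3/2})$, and that the odd lags and the even lags each contribute at least $k^2/3$ to this sum.

**Lemma 3.** *Let the first column of $F$ consist of ones, and let the other entries be generic. On the edges just described, define*

$$J(v,B)_{t,t+h}=v_t+v_{t+h}+f_t'B_hf_{t+h}.$$

*Then either $J$ is onto, or its kernel is the $k$-dimensional space given by $v_t=\lambda'f_t$ and $B_h=-\lambda e_1'-e_1\lambda'$.*

*Proof.* Suppose that $\omega\ne0$ is orthogonal to the range of $J$. Extend $\omega_{t,s}$ symmetrically, and by zero outside the edges. Let $H'$ be the set of lags on which $\omega$ is not identically zero. By Lemma 1(i), $\omega$ has more than $k^2$ nonzero entries on each lag in $H'$. We also have $\sum_s\omega_{t,s}=0$ for every $t$. Since the edges of a single lag form a forest, $H'$ has at least two elements.

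Call a family $b=(b_j)_{j\in\pm H'}$ of vectors in $\mathbb R^k$ a *relation* if

$$\sum_j\omega_{t,t+j}\,b_j'f_{t+j}=0\qquad\text{for every }t.\tag{A.3}$$

Equivalently, $\omega$ is orthogonal to the range of the map

$$(L_bw)_{t,t+h}=w_t\,b_h'f_{t+h}+w_{t+h}\,b_{-h}'f_t.$$

The family $b^0_j=e_1$ is a relation. Steps 1 to 4 show that every relation is a multiple of $b^0$. Suppose that $b$ is not.

Let $K=\mathbb Q(b)$, which has transcendence degree at most $2km$. Let $Z\subset\mathbb R^k$ be the orthogonal complement of $e_1$ and the $b_j$. Its codimension is at most $2m+1$. Write $f_t=f_t^Z+f_t^\perp$ for the orthogonal decomposition, and let $K_1$ be generated by $K$ and all the $f_t^\perp$. Then

$$\operatorname{td}\big((f_t^Z)_{t\in\mathcal T}\mid K_1\big)\ge|\mathcal T|\dim Z-2km.\tag{A.4}$$

*Step 1. On two suitable lags $h,h'\in H'$, the map $(v,w)\mapsto L_{b^0}v+L_bw$ has rank at least $2k^2-O(k^{3/2})$.*

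Suppose first that the vectors $b_{-h}$, $h\in H'$, are not all equal to the same multiple of $e_1$. We can then choose $h\ne h'$ so that $b_{-h}'f_{t-h}-b_{-h'}'f_{t-h'}$ is a nonzero affine function of the generic entries of $F$. If it is constant, it never vanishes. Otherwise, the equations setting it to zero at different dates are linearly independent over $K$, so at most $2km$ of them hold. At every other date $t$ where both edges $(t-h,t)$ and $(t-h',t)$ exist, these edges give an invertible $2\times2$ block in $(v_t,w_t)$. The blocks form a block triangular submatrix, which gives the bound.

Reversing time handles the analogous case for the vectors $b_h$. In the remaining case, $b_h=c_+e_1$ and $b_{-h}=c_-e_1$ for all $h\in H'$, with $c_+\ne c_-$. The map then has entries $u_t+\tilde u_{t+h}$, with $u$ and $\tilde u$ arbitrary. On two lags, the associated bipartite graph is a union of paths. The map is therefore onto, and its rank exceeds $2k^2$.

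*Step 2. A large space of matrices.* Let $\mathcal S$ be the space of triples $(v,w,B)$ such that

$$(L_{b^0}v+L_bw)_{t,t+h}+f_t'B_hf_{t+h}=0\tag{A.5}$$

on all edges with lag in $H'$. By Lemma 1(i), the pairs $(v,w)$ that occur in $\mathcal S$ have codimension at most $\sum_{h\in H}d_h$. Step 1 then shows that $(B_h,B_{h'})$ ranges over a space of dimension at least $k^2-O(k^{3/2})$.

Let $B_h^Z$ be the restriction of the bilinear form $B_h$ to $Z\times Z$. Restricting two forms loses at most $4k(2m+1)$ dimensions. Thus $B^Z=(B_h^Z)_{h\in H'}$ also ranges over a space of dimension at least $k^2-O(k^{3/2})$.

*Step 3. Most of these matrices produce relations.* Apply a derivation $\partial$ that vanishes on $K_1$ to (A.5), and take the scalar product with $\omega$. The coefficients of $L_b$ lie in $K_1$, and $\omega$ annihilates the terms in $\partial v$, $\partial w$ and $\partial B$. We get

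$$\sum_t(\partial f_t)'\sum_j\omega_{t,t+j}B_jf_{t+j}=0.\tag{A.6}$$

By (A.4), the families $(\partial f_t)$ fill a subspace of $Z^{\mathcal T}$ of codimension at most $2km$. Hence, on a subspace $\mathcal S_0\subset\mathcal S$ of codimension at most $2km$, every inner sum in (A.6) is orthogonal to $Z$. On $\mathcal S_0$, the family $(B_j'\zeta)_j$ is thus a relation for every $\zeta\in Z$. Moreover, $B^Z$ still ranges over at least $k^2-O(k^{3/2})$ dimensions.

*Step 4. There are too few relations.* For $h\in H'$, let $\Lambda_h$ be the space of projections on $Z$ of the vectors $c_h$, where $c$ is a relation with $c_j\perp Z$ for all $j>h$. Put $p=\dim\Lambda_h$, and choose $p$ such relations that yield a basis. Adjoining these relations and $\omega$ to $K_1$ adds at most $2kmp+mT$ numbers.

Whenever $\omega_{t,t+h}\ne0$, Equation (A.3) determines $p$ independent linear forms in $f^Z_{t+h}$ from the enlarged field and the earlier rows of $F$. This happens at more than $k^2$ dates. Comparison with (A.4) gives

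$$pk^2\le2km+2kmp+mT,$$

so $p=O(\sqrt k)$. Reversing time defines $\Lambda_{-h}$ and gives the same bound.

Consider an element of $\mathcal S_0$ with $B_l^Z=0$ for all $l>h$. Its relations $(B_j'\zeta)_j$ are orthogonal to $Z$ for $|j|>h$. Hence the row space of $B_h^Z$ lies in $\Lambda_h$, and its column space lies in $\Lambda_{-h}$. Proceeding from the largest lag downward, $B^Z$ ranges over at most

$$\sum_{h\in H'}\dim\Lambda_h\dim\Lambda_{-h}=O(k^{3/2})$$

dimensions. This contradicts Step 3. Thus every relation is a multiple of $b^0$.

*Step 5. The kernel.* Let $J_{H'}$ be the map $J$ restricted to the lags in $H'$, and let $J_{H'}(v,B)=0$. Any derivation gives (A.6), so $(B_j'e_a)_j$ is a relation for each $a\ge2$. Hence $B_h'e_a=B_he_a=\lambda_ae_1$ for all $h\in H'$. After we subtract an element of the space in the statement, each $B_h$ is a multiple of $e_1e_1'$. Then $v_t+v_{t+h}$ is constant along each lag $h\in H'$.

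This condition for a single lag leaves at most $h+2$ dimensions for $v$, and $v$ determines $B$ by Lemma 1(i). Thus $\dim\ker J_{H'}=O(k^{3/2})$. As $J_{H'}$ is not onto,

$$\sum_{h\in H'}d_h>|\mathcal T|-\dim\ker J_{H'}\ge k^2-O(k^{3/2}).$$

It follows that $H'$ contains an odd lag $h$ and an even lag $h'$.

Take $h+h'+1$ consecutive dates in $\mathcal T$. On them, the first differences of $v$ are annihilated by the Sylvester matrix of $1+x^h$ and $1+x^{h'}$. These polynomials are coprime, so $v$ is constant on those dates. Moving outward, each further date has an edge of lag $h$ or $h'$ to a date already reached. Hence $v$ is constant on $\mathcal T$. Since $v$ determines $B_h$ for every $h\in H$, the kernel of $J$ is as stated. ∎

**Lemma 4.** *Let $k$ be sufficiently large and $(F,C)$ generic.*

*(i) If $T=T^*(k)-1$, then $d\Phi$ is onto.*

*(ii) If $T=T^*(k)$, every element of $\ker d\Phi$ has $x_t=Lf_t$ for some $L$.*

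*(iii) Let $T=T^*(k)+3$ and $M=T-k^2-3$, and remove any one date. On the remaining dates and the lags $1,\dots,M$, the kernel of (A.1) consists of the trivial directions.*

*Proof.* In (i) and (ii), put $M=T-k^2-1$, so that $d_h=M+1-h$. In (iii), $d_h$ lies between $M+1-h$ and $M+3-h$. Apply Lemma 2 to the numbers $M+1-h$. This partitions the lags $1,\dots,M$ into groups $H_1,\dots,H_k$.

The difference $\binom{M+1}2-k(|\mathcal T|-k)$ is $O(k^{3/2})$. It is negative in (i) and nonnegative in (ii). In (iii) it equals $df(T^*(k),k)+M-2k\ge0$. Hence every group satisfies the conditions of Lemma 3. Moreover, $\sum_{h\in H_a}d_h$ is at most $|\mathcal T|-k$ in (i), and at least $|\mathcal T|-k$ in (ii) and (iii).

Evaluate (A.1) at $C_h=e_ae_a'$ for $h\in H_a$. The equations of group $a$ then involve only column $a$ of $X$ and the $B_h$ with $h\in H_a$. After division by $f_{t,a}f_{t+h,a}$, they take the form in Lemma 3. Counting dimensions, either alternative of that lemma makes the map onto in (i), and gives a kernel of dimension $k$ in (ii) and (iii). In (i), the lags above $M$ are covered by Lemma 1(i). These rank statements pass to generic $C$. ∎

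Surjectivity in (i) passes to smaller $T$ by dropping dates. For $T>T^*(k)$, take an element of the kernel. By (ii), we can subtract a trivial direction so that $x_t=0$ for $t\le T^*(k)$. Lemma 1(i) gives $B_1=\dots=B_k=0$, and Lemma 1(ii) then gives $x_t=0$ at each later date in turn. Thus equality holds in (A.2), which proves Theorem 1. ∎

### A.3 Comparing two representations

Here $k$ is arbitrary. Fix $k\times k$ matrices $D_h$ and a set $\mathcal H$ of lags at which $C_h$ is nonsingular. Dates $t$ and $s$ are *neighbors* if $|t-s|\in\mathcal H$, and only these edges are considered. Assume that every date has at least $2k$ neighbors.

A *configuration* is a family $p_t=(f_t',g_t')'\in\mathbb R^{2k}$, with $F$ generic over $K_0$, such that

$$p_t'Q_{s-t}p_s=0\ \text{ on all edges},\qquad Q_h=\operatorname{diag}(C_h,-D_h).\tag{A.7}$$

Let $N_t$ be the orthogonal complement of the vectors $Q_{s-t}p_s$, where $s$ runs over the neighbors of $t$. It contains $p_t\neq 0$. By Lemma 1(ii), it contains no vector $(x,0)$ with $x\ne0$. Define

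$$\eta_t=k-\dim N_t,\qquad z_t=\dim\big(N_t\cap(0\oplus\mathbb R^k)\big),\qquad\alpha_t=\eta_t+z_t.$$

Then $0\le\eta_t\le k-1$. The projections of $N_t$ on the first and last $k$ coordinates have dimensions $k-\alpha_t$ and $k-\eta_t$.

A date is *regular* if $\alpha_t=0$. In that case $N_t$ is the graph of an invertible matrix $A_t$, and

$$g_t=A_tf_t,\qquad A_t'D_{s-t}g_s=C_{s-t}f_s\ \text{ for every neighbor }s.\tag{A.8}$$

Let $K_t$ be generated by $K_0$, $D$ and the $p_s$ with $s\ne t$. A configuration is *saturated* if $\operatorname{td}(p_t\mid K_t)=\dim N_t$ for all $t$. If this fails at $t$, a *move* replaces $p_t$ by a point of $N_t$ for which it holds. An edge $(t,s)$ is *sound* if $N_t'Q_{s-t}N_s=0$.

**Lemma 5.** *(i) Finitely many moves turn any configuration into a saturated configuration.*

*(ii) In a saturated configuration, at most $\eta_t$ edges at $t$ are unsound. In particular, regular neighbors satisfy*

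$$A_t'D_{s-t}A_s=C_{s-t}.\tag{A.9}$$

*(iii) Let invertible matrices $\bar A_t$ satisfy (A.9) on all edges. If $g_t=\bar A_tf_t$ for all $t$ after a move, the same was true before it.*

*Proof.* (i) A polynomial over $K_t$ that vanishes at the new $p_t$ vanishes on $N_t$, and hence at the old $p_t$. Thus $F$ remains generic. Each move raises $\operatorname{td}(p_1,\dots,p_T\mid K_0(D))$, which is at most $2kT$.

(ii) Suppose that $Q_{s-t}p_s$ lies in the span of the other vectors that define $N_t$. Then $N_t$ has a basis over $K_s$. By saturation, $N_t'Q_{s-t}p_s=0$ extends from $p_s$ to all of $N_s$, and the edge is sound. Hence removing the vectors of $\eta_t+1$ unsound edges would lower the dimension of the span from $k+\eta_t$ to $k-1$. At least $k$ neighbors would remain, which contradicts Lemma 1(ii).

(iii) Before a move at $t$, the vector $\bar A_t^{-1}g_t-f_t$ is orthogonal to $C_{s-t}f_s$ for every neighbor $s$. It is therefore zero. ∎

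**Lemma 6.** *Let invertible matrices $R_1,\dots,R_5$ satisfy $R_t'C_{s-t}R_s=C_{s-t}$ for $s-t\in\{1,2\}$. Under Assumption 2(ii), they are all equal. If instead $C$ is generic and the identity also holds for $s-t=4$, they all equal $I_k$ or all equal $-I_k$.*

*Proof.* Lag one gives $R_{t+1}=C_1^{-1}(R_t')^{-1}C_1$. Hence $R_{t+2}=WR_tW^{-1}$, where $W=C_1^{-1}C_1'$.

In the first case, change basis so that $C_1=I_k$. Lag two gives $R_1'C_2R_1=C_2=R_1C_2R_1'$. With $P=R_1R_1'$ and $S=C_2+C_2'$, we get $PSP=S$. Evaluating this quadratic form at the eigenvectors of $P$ gives $P=I_k$. Thus all $R_t$ equal $R_1$.

In the second case, $R_1$ preserves the bilinear forms $P_2=C_2W$ and $P_4=C_4W^2$. It therefore commutes with $P_2^{-1}P_4$ and $P_2^{-1}P_4'$. Only scalar matrices do so when $C_1=C_2=I_k$ and $C_4$ is a Jordan block. This is a rank condition, so the same holds for generic $C$. Hence $R_1=\pm I_k$, and all $R_t$ equal $R_1$. ∎

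### A.4 Proof of Theorem 2

(a) Let $\mathcal Z$ be the Zariski closure of the image of $\Phi_{k-1}$. By (A.2), it is a proper subset of the moment space. Suppose it contained the image of $\Phi_k$. An additional factor supported on two dates, with block diagonal $C$, changes any one moment by any amount. Then $\mathcal Z$ would be invariant under all coordinate translations, which is impossible. Hence $\Phi_k^{-1}(\mathcal Z)$ is a proper algebraic set and has measure zero.

(b) Near a generic interior parameter, $d\Phi$ has constant rank. The level set of $\Phi_k$ is therefore a manifold with tangent space $\ker d\Phi$. Since $df(T,k)<0$, Inequality (A.2) is strict. Some curve in the level set thus changes the factor space. Keeping $C_0$ fixed and adjusting the $\sigma_t^2$ preserves $V_y$ and admissibility along the start of this curve.

(c) By Theorem 1 and the freedom in the $\sigma_t^2$, a generic interior model with $k-1$ factors gives an interior point of $\mathcal V_{k-1}$. Add a zero factor with independent white noise betas. All nearby $k$-factor parameters are admissible and give matrices in $\mathcal V_{k-1}$.

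(d) Equality holds in (A.2) throughout a neighborhood of a generic point, and so does the conclusion of Lemma 1(i). The factor space thus has zero derivative along the local level set, which is a connected manifold.

(e) First let $T=T^*(k)+3$ and $\mathcal H=\{1,\dots,M\}$, with $M$ as in Lemma 4(iii). Let $(F,C)$ be generic, and consider any configuration. Applying derivations to (A.7) shows that, on any set of its edges,

$$\operatorname{range}d\Phi_{(F,C)}\subset\operatorname{range}d\Phi_{(G,D)}.\tag{A.10}$$

Remove a date $\tau$. By Lemma 4(iii), the left side has dimension $k(T-1)+(M-1)k^2$. The remaining rows of $G$ have rank $k$. Otherwise, we could write the representation of the remaining edges in dimension $k-1$, and (A.10) would bound this number by $(k-1)(T-1)+M(k-1)^2$, which is smaller. It now follows from (A.10) that, without date $\tau$, the kernel at $(G,D)$ consists of the trivial directions.

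Restore $\tau$, and perturb $f_\tau$ alone in any direction $x$. By (A.10), some direction at $(G,D)$ has the same effect. That effect vanishes on the edges that avoid $\tau$. After subtracting a trivial direction, we are left with a perturbation $\xi$ of $g_\tau$ alone. This means that $(x,\xi)\in N_\tau$. Hence every date of every configuration is regular.

Pass to a saturated configuration. By (A.9), the matrices $R_t=A_t^{-1}A_{t+1}$ satisfy the conditions of Lemma 6 for any five consecutive indices. Thus $A_t=(\pm1)^tA$. Lemma 5(iii) transfers $g_t=(\pm1)^tAf_t$ to the original configuration.

For larger $T$, apply this result to each window of $T^*(k)+3$ dates. The overlaps force the same sign and the same $A$. ∎

### A.5 Proof of Theorem 3

Let $\mathcal H$ consist of the $2k$ lags below $3k$ that are not multiples of three.

**Lemma 7.** *Under Assumption 2(i), if $T\ge216k^2$, every saturated configuration satisfies $\sum_t\alpha_t\le24k^2$.*

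*Proof.* Let $\mu=\operatorname{td}((D_h)_{h\in\mathcal H}\mid K_0)$. We bound the $\alpha_t$ in terms of $\mu$, and then $\mu$ in terms of the $\alpha_t$.

*Step 1.* Let $\mathcal K$ be the space of families $q_t=(x_t,\xi_t)$ such that $q_t'Q_{s-t}p_s+p_t'Q_{s-t}q_s=0$ on all edges. Derivations that vanish on $K_0((D_h)_{h\in\mathcal H})$ give elements of $\mathcal K$ whose $x$-parts span at least $kT-\mu$ dimensions. The elements with $x=0$ span at least $\sum_tz_t$ dimensions. Thus

$$\dim\mathcal K\ge kT-\mu+\sum_tz_t.$$

Fix a residue class $\mathcal C$ of dates modulo three, and number the other dates $i=0,1,\dots$ in increasing order. Date $i$ has $\min\{k,\lceil i/2\rceil\}$ earlier neighbors outside $\mathcal C$. By Lemma 1(ii), the $\xi_t$ outside $\mathcal C$ determine the $x_t$ outside $\mathcal C$ up to

$$\sum_i\big(k-\min\{k,\lceil i/2\rceil\}\big)\le k^2$$

dimensions. No two dates in $\mathcal C$ are neighbors, so each $q_t$ with $t\in\mathcal C$ is then determined up to $N_t$. Hence $\dim\mathcal K\le kT+k^2-\sum_{t\in\mathcal C}\eta_t$. Comparing the two bounds and summing over the three classes gives

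$$\sum_t\alpha_t\le3(\mu+k^2).\tag{A.11}$$

*Step 2.* Fix an interval $I$ of $6k$ dates, and put $\alpha(I)=\sum_{t\in I}\alpha_t$. Give each edge $(t,s)$ in $I$ the cost $k(\alpha_t+\alpha_s)$, plus $k^2$ if it is unsound. Each date has at most $4k$ neighbors, and by Lemma 5(ii) at most $\alpha(I)/2$ edges in $I$ are unsound. The total cost is thus at most $\frac92k^2\alpha(I)$.

Identify a subspace with the entries of its reduced echelon basis. We claim that the cost of $(t,s)$ bounds both

$$\operatorname{td}\big(N_s\mid K_0(N_t,D_{s-t})\big)\qquad\text{and}\qquad\operatorname{td}\big(D_{s-t}\mid K_0(N_t,N_s)\big).$$

Both are at most $k^2$, which settles unsound edges. On a sound edge, $N_s$ has dimension $k-\eta_s$ and lies in $(Q_{s-t}'N_t)^\perp$, which has dimension at most $k+\alpha_t$. Such subspaces depend on at most $k(\alpha_t+\eta_s)$ parameters. Soundness also gives $(k-\eta_t)(k-\eta_s)$ independent linear equations for $D_{s-t}$, which leave at most $k(\eta_t+\eta_s)$ parameters. This proves the claim.

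The set $\mathcal H$ consists of $k$ pairs $\{h,h+1\}$. The edges of one pair have total cost at most $\frac92k\alpha(I)$. They connect $I$, since $t$ and $t+1$ are joined through $t+h+1$ or through $t-h$. Adjoin $D_h$, $D_{h+1}$ and one $N_t$ to $K_0$, and then follow a spanning tree. We obtain all $N_t$, $t\in I$, with transcendence degree at most $3k^2+\frac92k\alpha(I)$.

Next, adjoin each $D_l$, $l\in\mathcal H$, using the cheapest edge of lag $l$. Every lag has at least $3k$ edges in $I$, so this adds at most $\frac32k\alpha(I)$. Therefore

$$\mu\le3k^2+6k\,\alpha(I).\tag{A.12}$$

*Step 3.* There are at least $36k$ disjoint intervals $I$. By (A.11), one of them has $\alpha(I)\le(\mu+k^2)/(12k)$. Then (A.12) gives $\mu\le7k^2$, and (A.11) gives the result. ∎

*Proof of (a).* Let $F$ be generic over $K_0$, and suppose there is a representation of dimension $r<k$. Pad it with zeros. Then $z_t\ge1$ for all $t$, and moves preserve this because they leave $D$ unchanged. For $T\ge216k^2$, this contradicts Lemma 7.

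For the other bound, consider the $kT-k(k+1)/2$ moments at lags $1,\dots,k$. Their Jacobian in $F$ is block triangular, and it has full row rank by Lemma 1(ii). They are thus algebraically independent over $K_0$. Taking $r$ minimal, we can normalize $r$ rows of $G$ to the identity. The representation then expresses these moments through at most $r(T-r)+kr^2\le(k-1)T+(k-1)^3$ numbers. This forces $T\le(k-1)^3+k(k+1)/2$.

*Proof of (b).* Pass to a saturated configuration. There are at least $100k$ disjoint intervals of $13k$ dates. By Lemma 7, one of them, $I$, has $b<k/4$ irregular dates. Let $S$ be the set of $t$ such that $t$ and $t+1$ are regular dates of $I$, and put $R_t=A_t^{-1}A_{t+1}$. For $t,u\in S$, write $t\approx u$ if $R_t=R_u$ and $A_u=A_tR_t^{u-t}$. This is an equivalence relation.

If $t,u,t+j,u+j$ are regular and $j\in\pm\mathcal H$, then (A.9) gives

$$(A_t^{-1}A_u)'\,C_j\,(A_{t+j}^{-1}A_{u+j})=C_j.$$

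The two matrices in parentheses thus correspond under a group automorphism that depends only on $j$. Hence, for dates in $S$, $t+j\approx u+j$ implies $t\approx u$.

We show by induction on $u-t$ that $t\approx u$ whenever $t,u\in S$ and $0\le u-t\le k$. For $u>t$, we seek $j\in\pm\mathcal H$ such that $u+j\in S$ and the dates $t+j,t+j+1,t+j+2$ lie in a run of six regular dates of $I$. If $t$ is among the first $3k+2$ dates of $I$, take $j>0$ and the run starting at $t+j$. Otherwise, take $j<0$ and the run ending at $t+j+2$. All $2k$ candidates stay within $I$, and at most $8b<2k$ are excluded. Lemma 6 gives $t+j\approx t+j+1$, and the induction hypothesis gives $t+j+1\approx u+j$. Thus $t\approx u$.

Consecutive elements of $S$ are at most $2b+1\le k$ apart. Hence $A_t=AR^t$ on $S\cup(S+1)$, for fixed $A$ and $R$. For each $h\in\mathcal H$, some $t$ has $t,t+h\in S$, since there are at least $10k$ candidates and at most $4b$ are excluded. It follows that $R'C_hR=C_h$, and that $\bar A_t=AR^t$ satisfies (A.9) on every edge.

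Apply (A.8) at $t$ and $t+1$ for some $t\in S$. This gives $g_s=\bar A_sf_s$ at all their neighbors, which include $3k$ consecutive dates. Equation (A.7) and Lemma 1(ii) extend the identity outward, one date at a time. Lemma 5(iii) transfers it to the original configuration.

Finally, $A'D_1AR=C_1$. If $D_1$ is symmetric positive definite, $R$ is thus diagonalizable with positive eigenvalues. These have modulus one because $R'C_1R=C_1$. Hence $R=I_k$.

*Proof of (c).* Fix a generic $T\times(k-1)$ matrix $G$. Each lag has at most $(k-1)^2$ edges. By Lemma 1(i), we can match all off-diagonal moments with matrices $D_h$ that depend linearly on them. Put $D_0=2\sum_{h\ge1}\|D_h\|\,I_{k-1}$, so that $(D_{s-t})$ is positive semi-definite. As $F\to0$, all $D_h$ tend to zero. The implied error variances $(V_y)_{t,t}-g_t'D_0g_t$ are then positive. ∎

### A.6 Proof of Proposition 2

Every element of $\mathcal V_r$ has an admissible parameter with $C_0=I_r$. To obtain it, restrict the betas to the range of $C_0$, standardize them, and add zero factors with white noise betas. Then $\|C_h\|\le1$ in operator norm, and $\|f_t\|^2+\sigma_t^2=V_{t,t}$. By compactness, $\mathcal V_r$ is closed.

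(a) For $r<k$, identification gives $V_y\notin\mathcal V_r$, so $\mathscr J(r)/n$ tends to a positive squared distance. Taking $V=V_y$ shows that $\mathscr J(k)=O_p(1)$. The consistency of $\hat k$ follows.

(b) The Zariski closure of $\mathcal V_k$ is irreducible and has codimension $\nu$. A generic interior parameter maps to a nonsingular point of this closure, and the parametrization is a submersion onto it there. Near $V_y$, the set $\mathcal V_k$ is therefore a smooth manifold of codimension $\nu$. Up to $o_p(1)$, $\mathscr J(k)$ equals the squared distance, in the metric $\Omega^{-1}$, from $\sqrt n\,vech(\hat V_y-V_y)$ to the tangent space. Assumption 3 gives the $\chi^2(\nu)$ limit, and Theorem 1 gives the value of $\nu$ for $k\ge k_0$. ∎
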